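# The Value of Routing in Learned Indexes: A Tight Trade-off for Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index routes each query to one of $K$ predictive models and corrects the predicted rank by local search. The lower bounds of Croquevielle, Sokolovskii and Heinis assume that each model serves a single interval of queries. We determine how much can be gained by dropping this assumption.

Let $n$ keys be drawn i.i.d. on $[0,1]$, and let the key and query densities be at most $2$. Suppose that the models come from a class of $2^b$ functions fixed in advance, and that the router divides the domain into $M\ge K$ intervals, which may share models. For large $K$ and $b\ge 4\log K$, the expected cost of linear search, for the best class and the worst key distribution, is

$$\Theta\left(1+\frac{n}{Kb+M\log\left(1+Kb\log K/M\right)}\right).$$

Unrestricted routing is therefore worth exactly a factor $\Theta(\log K)$. The lower bound holds for every model class. The matching class is obtained non-constructively from Cauchy random walks.

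We also show that $K$ linear models approximate each of these distribution functions with mean error $O(1/(K\log K))$. The $\Omega(1/K)$ bound for piecewise linear models thus does not extend to general routing graphs.

## 1 Introduction

A learned index [13] approximates the rank function of a sorted array in two stages. A routing structure first selects a model, and the model then predicts a position. A local search around this position recovers the exact answer, at a cost that grows with the prediction error.

Croquevielle, Sokolovskii and Heinis [9] formalize such an index as a directed acyclic graph with $K$ sinks, each holding a model. They use $K$ as a proxy for space, and aim for lower bounds that are independent of the graph and its routing functions. Over Lipschitz cumulative distribution functions (CDFs), they obtain a worst-case approximation error of $\Omega(1/K)$ for constant and linear models. They leave open how the routing structure affects query time.

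Their analysis takes the set of queries reaching a sink to be an interval. A general graph does not guarantee this, because distant parts of the domain can lead to the same sink. For constant models nothing is lost, since the points where a monotone function is closest to a given value form an interval. Other models can cross the CDF many times, and the router can use every crossing.

In this work, we measure the router by the number $M$ of intervals it distinguishes. For keys and queries of bounded density, we determine the optimal prediction error up to constant factors, as a function of $M$, the number of sinks, and the number of bits per model. The result covers the whole range from $M=K$, the setting of [9], to routers of unlimited size.

Section 2 reviews earlier work and states the contributions. Section 3 fixes the model, and Section 4 reduces the analysis of random keys to two approximation problems. Sections 5 and 6 give the lower and upper bounds, and Section 7 concludes. Longer proofs are in the appendices.

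## 2 Related Work and Contributions

The closest work is [9]. Its Section 6.1 constructs a CDF of density at most $2$ on which $K$ linear pieces have mean error $\Omega(1/K)$ under uniform queries. Its average-case bound for linear search subtracts a sampling term of order $\sqrt n$, so it is informative only for $K=O(\sqrt n)$. Its Section 6.2 treats other model classes through Kolmogorov widths. We do not use that argument: it fixes a near-optimal partition before taking a supremum over CDFs, although the partition depends on the CDF.

Ferragina, Lillo and Vinciguerra [10] and Chen and Zhang [8] count the contiguous linear segments needed for random keys. Alpay and Sarıoğlu [2] analyze ordered directories over contiguous intervals, and explicitly exclude unconstrained dispatch.

Information-theoretic bounds, such as those of Zeighami and Shahabi [16], allow any architecture but charge for all stored bits. Charging for the router in this way gives a budget of at least $Kb+M\log K$ bits, which yields nothing as $M\to\infty$.

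Our main result (Theorem 13) identifies the correct budget. Throughout, $\log$ has base $2$, and

$$M^*=Kb\log K,\qquad B=Kb+M\log\left(1+\frac{M^*}{M}\right),\tag{1}$$

with the limiting value of $B$ when $M=\infty$. The quantity $B$ increases with $M$ and satisfies $Kb\le B\le 3M^*$. Table 1 shows its main regimes.

**Table 1.** Optimal expected prediction error with $K$ models of $b$ bits. Keys are i.i.d., densities are at most $2$, $K$ and $n/B$ are large, and $b\ge4\log K$.

| Router size | Error |
|---|---|
| $K\le M\le Kb/\log\log K$ | $\Theta(n/(Kb))$ |
| $M=Kb$ | $\Theta(n/(Kb\log\log K))$ |
| $Kb\log K\le M\le\infty$ | $\Theta(n/(Kb\log K))$ |

Under the same assumptions on keys and queries, we obtain two results for models with real parameters.

- Linear models attain expected error $O(1+n/(K\log K))$, with a router that makes one table lookup (Theorem 10).
- For any linear space of bounded dimension and any router, some key distribution forces error $\Omega(n/(K\log^2K))$ on most queries, provided this quantity exceeds a constant (Corollary 7).

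**Origins of the techniques.** Covering a set by neighbourhoods of curves is studied under the name of tube-nullity [7]. Shmerkin and Suomala [14] construct random fractals that are hard to cover by neighbourhoods of lines or algebraic curves. We need the graph of a Lipschitz function instead, an arbitrary family of curves, and the exact logarithmic factor.

Our hard instance has a slope that fluctuates at every scale, like the unpredictable paths of [5, 11]. We analyze it by Berman's method of local nondeterminism [6]. The fact that a Cauchy walk tends to meet a path of bounded speed logarithmically often, once it meets it at all, comes from the hunter and rabbit game [1, 4]. We need a large-deviation version, valid on subsets of the path. Saving a logarithm by reusing approximants also appears in Yarotsky's work on neural networks [15].

## 3 Preliminaries

### 3.1 Data and Queries

Let $\mathcal F$ be the set of CDFs on $[0,1]$ with density at most $2$. The keys $X_1,\dots,X_n$ are i.i.d. with CDF $F\in\mathcal F$. Their empirical CDF is $F_n$, and $\mathbf{rank}(q)=nF_n(q)$.

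The query $q$ is independent of the keys. Its distribution $\mu$ has density at most $2$ and may depend on $F$. This includes uniform queries and the matched case $d\mu=dF$.

We write $|E|$ for the Lebesgue measure of $E\subseteq[0,1]$, and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Learned Index Structures

A *model* is a measurable function $[0,1]\to\mathbb R$. A *$b$-bit class* is a set of at most $2^b$ models. It may depend on $n,K,b,M$, but not on $F$ or the keys.

An index in $\mathcal I_{K,M,\mathcal L}$ consists of at most $K$ models from $\mathcal L$, a partition of $[0,1]$ into at most $M$ intervals, and an assignment of a model to each interval. For $M=\infty$, any measurable assignment of queries to the $K$ models is allowed. We identify the index with the resulting function $h$. Its prediction error is

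$$\varepsilon(q)=|\mathbf{rank}(q)-nh(q)|.$$

An *indexing procedure* chooses $h$ with full knowledge of $F$, $\mu$ and the keys.

### 3.3 Query Cost

As in the lower bounds of [9], we count the steps $T(q)\ge1$ of the local search. Linear search takes $\Theta(1+\varepsilon(q))$ steps. Exponential search takes $\Theta(\log(2+\varepsilon(q)))$ steps, and at least $\log\varepsilon(q)$. Routing and model evaluation are not charged.

## 4 General Framework

### 4.1 From Perturbations to Hard Distributions

A *perturbation* is a function $W$ on $[0,1]$ with $W(0)=W(1)=0$ and finite total variation $V(W)$. It need not be continuous. The standard Lipschitz truncation argument (see [3]) turns it into a CDF.

**Lemma 1.** *For every perturbation $W$ there is a CDF $F$, with density in $[1/2,3/2]$, such that $F(x)=x+W(x)$ outside a set of measure at most $10V(W)$.*

*Proof.* Let $E$ be the union of all intervals $[x,y]$ with $|W(y)-W(x)|>(y-x)/2$. A disjoint family of such intervals has total length at most $2V(W)$. The Vitali covering lemma gives $|E|\le10V(W)$.

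On $([0,1]\setminus E)\cup\{0,1\}$, the function $W$ is $\frac12$-Lipschitz. Extend it from there to a $\frac12$-Lipschitz function $\widetilde W$ on $[0,1]$, and set $F(x)=x+\widetilde W(x)$. ∎

Fix $K,b,M$. For a finite class $\mathcal G$, define

$$\operatorname{cov}_w(W,\mathcal G)=\sup_{h\in\mathcal I_{K,M,\mathcal G}}\big|\{x:|W(x)-h(x)|\le w\}\big|.$$

A random perturbation is *$(w,\gamma)$-hard* if $\mathbb E\,V(W)\le\gamma$ and $\mathbb E\operatorname{cov}_w(W,\mathcal G)\le\gamma$ for every fixed $b$-bit class $\mathcal G$. Hardness is preserved when $w$ decreases.

### 4.2 Controlling the Sampling Error

Since hardness holds against every class, we can absorb the sampling noise into the models. This avoids any loss of order $\sqrt n$.

**Lemma 2.** *Suppose that a $(w,\gamma)$-hard perturbation exists, with $w\le\gamma$ and $nw\ge1/\gamma$. For every $b$-bit class $\mathcal L$ there is an $F$, with density in $[1/2,3/2]$, such that every indexing procedure for $\mathcal I_{K,M,\mathcal L}$ satisfies*

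$$\mathbb P_{X,q}\big(\varepsilon(q)\le nw/2\big)\le100\gamma.$$

For the upper bounds, let $\mathcal M$ be the set of non-decreasing $4$-Lipschitz functions $G:[0,1]\to[0,1]$ with $G(0)=0$.

**Lemma 3.** *For $F\in\mathcal F$ there is a function $G\in\mathcal M$, depending on the keys, such that $\mathbb E_X|F_n(x)-G(x)|\le C/n$ for all $x$.*

Hence, if every $G\in\mathcal M$ admits an index with $\int|G-h|\,dx\le\eta$, then some procedure attains $\mathbb E_{X,q}\,\varepsilon(q)=O(1+n\eta)$. Both lemmas are proved in Appendix A.

## 5 Lower Bounds for Arbitrary Model Classes

An unrestricted router can use a model wherever that model is accurate. We must therefore bound the total measure on which any single model is close to the target.

**Lemma 4.** *Let $b\ge1$, $0<\rho\le1/(2b)$ and $0<\beta<1$. There is a random perturbation $W_1$ with $\mathbb E\,V(W_1)\le\beta$ such that every $b$-bit class $\mathcal G$ satisfies*

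$$\mathbb E\max_{g\in\mathcal G}\big|\{x:|W_1(x)-g(x)|\le\rho\}\big|\le\frac C\beta\,b\rho\log\frac1{b\rho}.$$

The proof is in Appendix B. The perturbation is a Gaussian sum over $L\approx\log(1/(b\rho))$ scales. Keeping its variation small costs a factor $\sqrt L$. The main point is that summing over the scales costs only another $\sqrt L$, because the slope at a typical point remains uncertain after conditioning.

Lemma 4 suffices for $M\ge M^*$. A smaller router must use the same model over long stretches. We exploit this by adding independent noise at the finest scale, which a model is exponentially unlikely to follow across a whole stretch. Appendix C combines the two effects.

**Proposition 5.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that a $(c_\gamma/B,\gamma)$-hard perturbation exists for all $K\ge2$, $b\ge1$ and $K\le M\le\infty$.*

Applying Proposition 5 and Lemma 2 with $\gamma/100$, and decreasing $c_\gamma$, gives the lower bound.

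**Theorem 6.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $K\ge2$, $b\ge1$, $K\le M\le\infty$ and $n\ge B/c_\gamma$. For every $b$-bit class $\mathcal L$ there is an $F$, with density in $[1/2,3/2]$, such that every indexing procedure for $\mathcal I_{K,M,\mathcal L}$ satisfies*

$$\mathbb P_{X,q}\big(\varepsilon(q)>c_\gamma n/B\big)\ge1-\gamma.$$

The theorem extends to real coefficients of unlimited precision.

**Corollary 7.** *For every $\gamma\in(0,1)$ there is $c_\gamma'>0$ with the following property. Let $\mathcal L$ be a linear space of models of dimension $D\ge1$, let $K\ge2$, and put $B'=KD\log K\log(KD)$. If $n\ge B'/c'_\gamma$, there is an $F\in\mathcal F$ such that every indexing procedure for $\mathcal I_{K,\infty,\mathcal L}$ has $\varepsilon(q)>c'_\gamma n/B'$ with probability at least $1-\gamma$.*

*Proof.* Clipping the models to $[0,1]$ does not increase the error, and gives a class of pseudo-dimension at most $D$. By Haussler's theorem [12], a subset of such a class that is $\delta$-separated in $L^1$ has at most $e(D+1)(2e/\delta)^D$ elements.

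Take $\delta=(KD)^{-A}$. A maximal separated subset is a $b$-bit class with $b=O(AD\log(KD))$, so $B=O(AB')$. Apply Theorem 6 to it with $\gamma/2$.

Given an index over $\mathcal L$, replace each clipped model by an element of this subset within distance $\delta$. By Markov's inequality, the predicted rank changes by more than $c_{\gamma/2}n/(2B)$ on a set of measure at most

$$2K\delta B/c_{\gamma/2}=O_\gamma\big(A(KD)^{4-A}\big).$$

For a large enough $A=A(\gamma)$, this set has $\mu$-measure at most $\gamma/2$. ∎

In particular, exponential search needs $(1-\gamma)\log(n/B')-O_\gamma(1)$ steps in expectation over both keys and queries. The corresponding bound in [9] is for constant models and a worst-case choice of keys.

## 6 Matching Upper Bounds

In this section $K$ exceeds a sufficiently large absolute constant, and $J=\lceil\log\log K\rceil$.

### 6.1 From Local Fits to an Index

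At resolution $N$, *block* $x\in[N]$ is the interval $((x-1)/N,x/N]$. A set of $\alpha N$ blocks has *density* $\alpha$. The logarithmic gain comes from the following inequality.

**Lemma 8.** *Let $A\subseteq[N]$ have $m=\alpha N$ elements, and let $1\le p\le m/2$. Then*

$$\sum_{x_0<\dots<x_p\in A}\ \prod_{j=1}^p\frac1{x_j-x_{j-1}}\ \ge\ \frac m2\left(\frac\alpha2\ln\frac m{2p}\right)^p.$$

*Proof.* List $A$ as $a_1<\dots<a_m$, and put $R=\lfloor m/(2p)\rfloor$. Fix $r_1,\dots,r_p\in[R]$. Consider the chains $x_j=a_{u+r_1+\dots+r_j}$ for $1\le u\le\lceil m/2\rceil$.

Summing $x_j-x_{j-1}$ over $u$ counts each gap of $A$ at most $r_j$ times. Its average is therefore at most $2r_j/\alpha$. By convexity of $(d_1,\dots,d_p)\mapsto\prod_j1/d_j$, these chains contribute at least $\frac m2\prod_j\alpha/(2r_j)$. Now sum over the $r_j$, using $\sum_{r\le R}1/r\ge\ln(R+1)$. ∎

Fix a finite $M\ge K$, a number $\lambda\ge1$ and an absolute constant $c_0\in(0,1]$. Call $\mathcal L$ *$(M,\lambda)$-rich* if it has the following property.

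> For every $G\in\mathcal M$, every power of two $N\in[M/\log^2K,\,M]$, every $t\in[J]$ and every $A\subseteq[N]$ of density $\alpha\ge2^{-t}$, some model of $\mathcal L$ is within $5/(\lambda N)$ of $G$ throughout at least $c_0\alpha M/(tK)$ blocks of $A$.

**Lemma 9.** *Let $\mathcal L$ be $(M,\lambda)$-rich and $G\in\mathcal M$. There is a uniform dyadic grid of at most $M$ intervals, and an assignment of at most $K/2$ models to some of these intervals, such that:*

*(a) the unassigned intervals have total measure at most $1/\log K$;*

*(b) the integral of the error over the assigned intervals is $O(1/(\lambda M))$.*

*Proof.* Put $\kappa=c_0/240$. For $t\in[J]$, let $N_t$ be the least power of two that is at least $\kappa(2/3)^tM$. For large $K$ it lies in $[M/\log^2K,M]$.

Phase $t$ starts afresh with all $N_t$ blocks. It repeatedly selects a model and removes the blocks that this model fits within $5/(\lambda N_t)$, until the remaining density is below $2^{-t}$. By richness, each selection removes a fraction at least $c_0M/(tKN_t)$ of the remaining blocks. Since $\sum_tt^2(2/3)^t=30$, the total number of models is at most

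$$\sum_{t\le J}\left(\frac{t^2KN_t}{c_0M}+1\right)\le\frac K4+J\le\frac K2.$$

Route each point to the model that removed its block in the earliest phase, if there is one. This assignment is constant on the blocks of resolution $N_1$. The unassigned measure is at most $2^{-J}$, which proves (a).

The points assigned in phase $t$ have measure at most $2^{1-t}$. Thus the error is at most

$$\sum_t2^{1-t}\cdot\frac{5(3/2)^t}{\kappa\lambda M}=O\left(\frac1{\lambda M}\right).\qquad∎$$

### 6.2 Linear Models

Let $P_1$ denote the class of polynomials of degree at most one.

**Theorem 10.** *Let $K$ be large and $K\le M\le K\log K$. Every $G\in\mathcal M$ admits $h\in\mathcal I_{K,M,P_1}$ with $\int|G-h|\,dx=O(1/M)$. Consequently, for every $F\in\mathcal F$, some procedure attains $\mathbb E_{X,q}\,\varepsilon(q)=O(1+n/M)$. The router is a single table with at most $M$ entries.*

*Proof.* We show that $P_1$ is $(M,1)$-rich. Given $G$, $N$ and $A$, choose $x\in A$ uniformly. Draw a line through $(x/N,G(x/N))$ with slope uniform in $[0,4]$.

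Every chord of $G$ has slope in $[0,4]$. Hence, for $y>x$, the line is within $1/N$ of $G$ at $y/N$ with probability at least $1/(4(y-x))$. In that case it is within $5/N$ throughout block $y$. By Lemma 8 with $p=1$, the expected number of such blocks in $A$ is at least

$$\frac\alpha{16}\ln\frac{\alpha N}2\ge c\alpha\log K\ge\frac{c\alpha M}K.$$

Now apply Lemma 9. On the unassigned set, use a piecewise constant approximation on a dyadic grid with between $K/4$ and $K/2$ intervals. Its pointwise error is $O(1/K)$, so it contributes $O(1/(K\log K))$. The two grids are nested, so one table suffices. Lemma 3 gives the statement about keys. ∎

The construction in [9, Section 6.1] forces error $\Omega(1/M)$ even with $M$ distinct linear models. The approximation bound in Theorem 10 is therefore tight throughout its range. In the worst case, $K$ shared lines do as well as $K\log K$ separate ones.

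### 6.3 Optimal Model Classes

A line gains one logarithm from a random choice of slope. A Cauchy walk makes fresh random choices along its whole length, and this allows a gain of $\log K$ for each bit of the model. The following lemma is proved in Appendix D.

**Lemma 11.** *Let $K$ be large and $b\ge4\log K$.*

*(a) There is a $(b-1)$-bit class that approximates every $G\in\mathcal M$ with pointwise error $O(1/(Kb))$, using one model on each interval of a uniform dyadic grid with at most $K/2$ intervals.*

*(b) If $Kb/\log K\le M\le M^*$, there is an $(M,\lambda)$-rich $(b-1)$-bit class with $\lambda=\lceil\frac14\log(2M^*/M)\rceil$.*

**Proposition 12.** *Let $K$ be large, $b\ge4\log K$ and $K\le M\le\infty$. There is a $b$-bit class $\mathcal L$ such that every $G\in\mathcal M$ admits $h\in\mathcal I_{K,M,\mathcal L}$ with $\int|G-h|\,dx=O(1/B)$.*

*Proof.* If $M>M^*$, replacing $M$ by $\lfloor M^*\rfloor$ changes $B$ by at most a constant factor. If $M<Kb/\log K$, then $B=O(Kb)$ and Lemma 11(a) suffices.

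In the remaining range, take the union of the two classes from Lemma 11. Apply Lemma 9, and use part (a) on the unassigned set. The error is $O(1/(\lambda M)+1/M^*)=O(1/(\lambda M))$.

Part (a) alone gives error $O(1/(Kb))$. Since $B\le Kb+4\lambda M$, the better of the two indexes has error $O(1/B)$. ∎

### 6.4 The Trade-off for Query Cost

**Theorem 13.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$, $b\ge4\log K$, $K\le M\le\infty$ and all $n\ge1$. With keys and queries as in Section 3.1 and $B$ as in (1),*

$$\inf_{\mathcal L}\ \sup_{F\in\mathcal F}\ \inf_{\text{procedure}}\ \mathbb E_{X,q}\,T(q)=\begin{cases}\Theta(1+n/B)&\text{for linear search,}\\[2pt] \Theta(\log(2+n/B))&\text{for exponential search.}\end{cases}$$

*Here $\mathcal L$ ranges over $b$-bit classes, the procedure builds indexes in $\mathcal I_{K,M,\mathcal L}$, and the implied constants are absolute.*

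*Proof.* Proposition 12 and Lemma 3 give $\mathbb E\,\varepsilon(q)=O(1+n/B)$. This bounds linear search directly, and exponential search by Jensen's inequality.

For the lower bounds, use Theorem 6 with $\gamma=1/2$ when $n\ge B/c_{1/2}$. Otherwise $T(q)\ge1$ suffices. ∎

## 7 Discussion and Conclusions

For bounded densities and the best $b$-bit models, Theorem 13 describes how the size of the router affects local search. Additional intervals gain at most a constant factor until $M$ exceeds $Kb/\log\log K$. The gain is of order $\log\log K$ at $M=Kb$. It reaches order $\log K$ at $M=Kb\log K$, and no larger router improves on this.

For example, take $b=\lceil4\log n\rceil$, so that each model occupies a constant number of words. Constant expected search cost then requires $\Theta(n/\log n)$ sinks if each serves one interval, and $\Theta(n/\log^2n)$ sinks under unrestricted routing. The conclusion of [9] that a nearly linear number of sinks is needed thus survives arbitrary routing, and holds on average.

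The upper bounds mark the limit of arguments that count only sinks. They do not reduce total memory, since the routing table must also be stored. The class in Lemma 11(b) is non-explicit, and we make no claim about its evaluation time. We also do not treat the optimal maximum error, or close the factor $\log K$ between Theorem 10 and Corollary 7 for linear models with unrestricted routing.

## A Proofs from Section 4

*Proof of Lemma 2.* Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$, independent of $W$, with empirical CDF $\Psi$. Define $\chi(y)=\inf\{u\in[0,1]:\Psi(u)\ge y\}$, with value $1$ if the set is empty.

The class $\mathcal G=\{x\mapsto\chi(h(x))-x:h\in\mathcal L\}$ has at most $2^b$ elements and is independent of $W$. By hardness and Fubini's theorem, we can fix a realization of $W$ such that

$$V(W)+\mathbb E_U\operatorname{cov}_w(W,\mathcal G)\le2\gamma.$$

Take $F$ from Lemma 1, and realize the keys as $X_i=F^{-1}(U_i)$. Then $F_n=\Psi\circ F$.

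Call $u\in[w,1-w]$ *regular* if both $\Psi(u+w)-\Psi(u)$ and $\Psi(u)-\Psi(u-w)$ exceed $w/2$. By Chebyshev's inequality, the remaining points of $[0,1]$ have expected measure at most $2w+8/(nw)\le10\gamma$. Their preimage under $F$ has expected measure at most $20\gamma$.

If $u$ is regular and $|\Psi(u)-y|\le w/2$, then $|u-\chi(y)|\le w$. So $\varepsilon(q)\le nw/2$ implies one of the following:

- $F(q)$ is not regular;
- $F(q)\ne q+W(q)$;
- $|W(q)-(\chi(h(q))-q)|\le w$.

The function $q\mapsto\chi(h(q))-q$ belongs to $\mathcal I_{K,M,\mathcal G}$. The three sets therefore have expected measures at most $20\gamma$, $20\gamma$ and $2\gamma$. Since $\mu$ has density at most $2$, the probability is at most $84\gamma$. ∎

*Proof of Lemma 3.* Put

$$G(x)=\inf_{y\in[0,1]}\{F_n(y)+4\max(x-y,0)\}.$$

Then $0\le G\le F_n$, and almost surely $G\in\mathcal M$. Let $Z_j$ count the keys in $(x-j/n,x]$. We have

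$$n(F_n(x)-G(x))\le\sup_{j\ge1}\,(Z_j-4(j-1))\le\sum_{j\ge1}e^{Z_j-4j+4}.$$

The variable $Z_j$ is binomial with mean at most $2j$, so $\mathbb E\,e^{Z_j}\le e^{2(e-1)j}$. Since $2(e-1)<4$, the sum has bounded expectation. ∎

## B Proof of Lemma 4

**Step 1: The construction.** Put $L=\lceil\log(1/(b\rho))\rceil$ and $r_i=2^{-i}/b$ for $0\le i\le L$. Then $r_L\le\rho$. Let $\phi$ equal $1$ on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. With independent standard Gaussian coefficients, define

$$S(x)=\sum_{i=0}^L\ \sum_{z\in r_i\mathbb Z}\big(\xi_{i,z}\,r_i+\xi'_{i,z}\,(x-z)\big)\,\phi\left(\frac{x-z}{r_i}\right).$$

At each $x$, level $i$ has $O(1)$ nonzero basis functions, with values $O(r_i)$ and derivatives $O(1)$. Thus $\mathbb E|S(x)|=O(1)$, and $\mathbb E|S'(x)|=O(\sqrt L)$ for almost every $x$.

Set $W_1=aS$ on $(0,1)$ and $W_1(0)=W_1(1)=0$, where $a=c\beta/\sqrt L\le1$. For small enough $c$, we have $\mathbb E\,V(W_1)\le\beta$.

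**Step 2: A basic variance bound.** Fix a set $P\subset[0,1]$ of fewer than $b$ points. Let $d(x)$ be the distance from $x$ to $P$, taken to be infinite if $P$ is empty. Let $\sigma^2(x)$ be the conditional variance of $S(x)$ given the values of $S$ on $P$.

Suppose that a coefficient vector $v$ defines a function $f$ that vanishes on $P$. The Gaussian component along $v$ is independent of the orthogonal components and does not affect $S$ on $P$. Hence

$$\sigma(x)\ge|f(x)|/\|v\|_2.\tag{2}$$

If $d(x)\ge8r_L$, choose the largest $r_i\le d(x)/4$, and the point $z\in r_i\mathbb Z$ nearest to $x$. The basis function $r_i\phi((\cdot-z)/r_i)$ vanishes on $P$ and equals $r_i$ at $x$. By (2),

$$\sigma(x)\ge\min\{r_0,\,d(x)/8\}.\tag{3}$$

**Step 3: A better bound near isolated clusters.** A *gap* is the interval between two consecutive points of $P$. A *$d$-cluster* is a maximal run of points of $P$ whose internal gaps are shorter than $d$.

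Let $\Omega=\{x\in[0,1]:8r_L\le d(x)<r_0\}$. For $x\in\Omega$ with $d(x)=d$, a nearest point $x^*\in P$ is an endpoint of a $d$-cluster. For fixed $d$, each cluster accounts for at most two such points $x$.

For an integer $s\ge4$, call $x$ *$s$-isolated* if:

1. $2^sr_L\le d\le2^{-s}r_0$;
2. the cluster of $x^*$ has diameter at most $2^{-s}d$;
3. every gap adjacent to this cluster has length at least $2^sd$.

Suppose that $x$ is $s$-isolated. Let $z_i\in r_i\mathbb Z$ be nearest to $x^*$, and put

$$f_i(u)=(u-x^*)\,\phi\left(\frac{u-z_i}{r_i}\right).$$

This is a combination of the two basis functions at $(i,z_i)$, with squared coefficient norm at most $2$. It equals $u-x^*$ when $|u-x^*|\le r_i$, and vanishes when $|u-x^*|\ge4r_i$.

By condition 1, at least $s-2$ levels $i$ satisfy $d\le r_i\le2^{s-2}d$, and at least $s-2$ levels $j$ satisfy $2^{-s}d\le r_j\le d/4$. For any such pair, $f_i-f_j$ vanishes on the cluster by condition 2, and on the rest of $P$ by condition 3. At $x$ it equals $x-x^*$. Summing over $s-2$ disjoint pairs and applying (2) gives

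$$\sigma(x)\ge\tfrac12\,d(x)\sqrt{s-2}.\tag{4}$$

**Step 4: Counting points that are not isolated.** Let $\nu$ be the measure $dx/d(x)$ on $\Omega$. The function $d(x)$ has slope $\pm1$ almost everywhere, so

$$\nu(E)=\int_0^\infty\#\{x\in E:d(x)=t\}\,\frac{dt}t.$$

We claim that the points that are not $s$-isolated have $\nu$-measure $O(bs)$.

Condition 1 fails on two ranges of $t$, each of logarithmic length $O(s)$. There are at most $2b$ points for each $t$, so these ranges contribute $O(bs)$.

For the other conditions, give a gap of length $\Delta$ the weight

$$\omega(\Delta,t)=\min\{1,\,2^s\Delta/t\}\cdot\mathbf 1[\Delta<2^st].$$

If a $t$-cluster violates condition 2, its internal gaps have total weight at least $1$. If it violates condition 3, an adjacent gap has weight $1$. Each gap is charged by at most two clusters, and

$$\int_0^\infty\omega(\Delta,t)\,\frac{dt}t=2s\ln2+1.$$

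There are fewer than $b$ gaps, which proves the claim.

By (3), the points that are not $4$-isolated contribute $O(b)$ to $\int_\Omega dx/\sigma(x)$. By (4), those that are $s$-isolated but not $2s$-isolated contribute $O(b\sqrt s)$. No point is $s$-isolated for $s>L/2$. Summing over $s=4,8,16,\dots$ gives

$$\int_\Omega\frac{dx}{\sigma(x)}=O(b\sqrt L).$$

Put $\delta=\rho/a\ge r_L$. The set where $d(x)<8r_L$ has measure at most $16br_L$. At all other points outside $\Omega$, inequality (3) gives $\sigma(x)\ge1/(8b)$. Therefore, uniformly in $P$,

$$\int_0^1\min\{1,\delta/\sigma(x)\}\,dx\le C\delta b\sqrt L.\tag{5}$$

**Step 5: Moments.** For a fixed model $g$, let $H_g=|\{x:|S(x)-g(x)/a|\le\delta\}|$. Then

$$\mathbb E\,H_g^b=\int_{[0,1]^b}\mathbb P\big(|S(x_j)-g(x_j)/a|\le\delta\text{ for all }j\big)\,dx_1\cdots dx_b.$$

Given $S(x_1),\dots,S(x_{j-1})$, the $j$-th event has probability at most $\min\{1,\delta/\sigma(x_j)\}$, with $P=\{x_1,\dots,x_{j-1}\}$. Integrating from the last variable to the first and using (5), we get $\mathbb E\,H_g^b\le(C\delta b\sqrt L)^b$. Finally,

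$$\mathbb E\max_{g\in\mathcal G}H_g\le\Big(\sum_{g\in\mathcal G}\mathbb E\,H_g^b\Big)^{1/b}\le2C\delta b\sqrt L=O(b\rho L/\beta).\qquad∎$$

## C Proof of Proposition 5

Suppose first that $M\ge M^*$, so that $B\ge M^*$. Apply Lemma 4 with $\beta=\gamma$ and $\rho=c_\gamma/M^*$. A union bound over the $K$ sinks gives

$$\mathbb E\operatorname{cov}_\rho(W_1,\mathcal G)\le\frac{Cc_\gamma}{\gamma}\cdot\frac{\log(K\log K/c_\gamma)}{\log K}.$$

This is at most $\gamma$ when $c_\gamma$ is small enough. From now on assume $M<M^*$, so that $B\ge M$.

**Step 1: Adding fine noise.** Put $k=\lceil B/M\rceil$. By (1),

$$Kb\le Mk\le2B,\qquad2^k\ge M^*/M.\tag{6}$$

Let $\beta\le1/2$ be the reciprocal of an integer, to be chosen in terms of $\gamma$. Divide $[0,1]$ into $N=M/\beta$ equal blocks, and each block into $2k/\beta$ equal cells. Set

$$\eta=\frac{\beta^3}{4Mk},\qquad\rho=2\eta,\qquad w=\frac{\beta\eta}{12}.$$

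Let $W_2$ be constant on each cell, with independent values uniform in $[0,\eta]$, and let it vanish at $0$ and $1$. There are $2Mk/\beta^2$ cells, so $V(W_2)\le\beta$.

By (6), $2\le1/(b\rho)\le12K\log K/\beta^3$. Take an independent $W_1$ from Lemma 4, and put $W=W_1+W_2$. Then $\mathbb E\,V(W)\le2\beta$.

**Step 2: Candidate blocks.** Fix a $b$-bit class $\mathcal G$. Say that $g\in\mathcal G$ *serves* a block if $|W-g|\le w$ on at least a fraction $\beta$ of it.

This requires $|W_1-g|\le\rho$ on at least a fraction $\beta$ of the block. We call a block with this weaker property a *candidate* for $g$. Let $Q$ be the largest number of candidates for any $g\in\mathcal G$. It depends only on $W_1$, and Lemma 4 gives

$$\mathbb E\,Q\le\frac N\beta\cdot\frac C\beta\,b\rho\log\frac1{b\rho}\le Cb\log K\log\frac1\beta.\tag{7}$$

**Step 3: Served blocks.** Condition on $W_1$ and fix $g$. For each cell, consider the fraction of it on which $|W-g|\le w$. These fractions are independent, lie in $[0,1]$, and have mean at most $2w/\eta=\beta/6$.

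Within one block, their sum has mean at most $k/3$. The block is served only if the sum reaches $2k$. By the Chernoff bound, this has probability at most $(e/6)^{2k}\le2^{-2k}$.

Let $Y_g$ count the blocks served by $g$. Different blocks are independent, so

$$\mathbb E\big[2^{kY_g}\mid W_1\big]\le(1+2^{-k})^Q\le\exp(2^{-k}Q).$$

Summing over $g$ and applying Jensen's inequality gives $\mathbb E[\max_gY_g\mid W_1]\le b/k+2^{1-k}Q$. By (6) and (7),

$$K\,\mathbb E\max_gY_g\le CM\log(1/\beta).$$

**Step 4: Accounting for the router.** Take any index in $\mathcal I_{K,M,\mathcal G}$. At most $M$ blocks contain a breakpoint of its router in their interior. Every other block uses a single model, and at most $K\max_gY_g$ of them are served by that model. On each remaining block, the index is within $w$ of $W$ on a fraction less than $\beta$. Hence

$$\mathbb E\operatorname{cov}_w(W,\mathcal G)\le\frac{M+K\,\mathbb E\max_gY_g}N+\beta\le C\beta\log\frac1\beta.$$

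Choose $\beta$ so that both this bound and $2\beta$ are at most $\gamma$. By (6), $w\ge\beta^4/(96B)$, which completes the proof. ∎

## D Proof of Lemma 11

**Step 1: Discretization and part (a).** Given integers $N,\lambda\ge1$, divide each of the $N$ blocks into $\lambda$ equal cells. For $G\in\mathcal M$, let $\widehat G$ take the value $\lfloor N\lambda G(u)\rfloor/(N\lambda)$ on the cell with right endpoint $u$. Then $|G-\widehat G|\le5/(N\lambda)$, and there are at most $5^{N\lambda}$ possible functions $\widehat G$.

On block $x$, the function $\widehat G$ is determined by two pieces of data:

- the *height* $f(x)=\lfloor NG(x/N)\rfloor$;
- the *pattern*, which lists the $\lambda$ values of $N\lambda\widehat G-\lambda f(x)$.

The last entry of a pattern lies in $\{0,\dots,\lambda-1\}$, and successive differences lie in $\{0,\dots,4\}$. So there are at most $\lambda5^{\lambda-1}\le10^\lambda$ patterns.

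For part (a), use a power of two $N\in(K/4,K/2]$ and $\lfloor b/10\rfloor$ cells per block. Include one model for every block, height and pattern. The class has at most $K^210^{b/10}\le2^{b-1}$ elements, and the error is $O(1/(Kb))$.

**Step 2: A random model.** For part (b), take $\lambda$ as in the statement, so that $16^\lambda\le32M^*/M$. Fix $G$, $N$, $t$ and $A$ as in the definition of richness. Then

$$Kb/\log^3K\le N\le Kb\log K,\qquad\alpha\ge2^{-t}\ge1/(2\log K).$$

Let $Z(x)$ be the sum of the first $x$ terms of an i.i.d. standard Cauchy sequence. On block $x$, the random model has height $\lfloor Z(x)\rfloor$ and an independent, uniformly chosen pattern. Call $x$ a *match* if $\lfloor Z(x)\rfloor=f(x)$. Since $Z(0)=f(0)=0$, we regard $0$ as a match.

An increment of $Z$ over $d$ steps has density $d/(\pi(d^2+u^2))$. Given a match at $x$, a match at $x+d$ requires the increment to fall in a unit interval contained in $[-5d,5d]$. Conditionally on the walk up to $x$, this has probability between

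$$\frac1{82d}\quad\text{and}\quad\frac1d.\tag{8}$$

**Step 3: Many matches.** Let $Y$ count the matches in $A$, and put $p=\lfloor b/(300t)\rfloor$. Since $b\ge4\log K$ and $t\le J$, for large $K$ we have

$$2^p\ge\ln K,\qquad\frac{\alpha N}{2p}\ge\sqrt K,\qquad\frac Np\le K^2.$$

Apply the lower bound in (8), using $1/(82N)$ for the first point of a chain. Lemma 8 for chains with $p-1$ gaps gives

$$\mathbb E\binom Yp\ge82^{-p}\cdot\frac\alpha2\left(\frac{\alpha\ln K}4\right)^{p-1}\ge\left(\frac{\alpha\ln K}{656}\right)^p.$$

For $p\le j\le2p$, the upper bound in (8) gives

$$\mathbb E\binom Yj\le\sum_{d_1+\dots+d_j\le N}\ \prod_{i=1}^j\frac1{d_i}\le e^j\Big(\sum_{d\ge1}\frac{e^{-jd/N}}d\Big)^j\le\Big(e\ln\frac{2N}j\Big)^j\le(9\ln K)^j.$$

Classifying pairs of $p$-element sets by their union shows that $\binom Yp^2\le\sum_{j=p}^{2p}3^j\binom Yj$. Hence $\mathbb E\big[\binom Yp^2\big]\le2(27\ln K)^{2p}$.

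By the Paley–Zygmund inequality, $\binom Yp$ is at least half its mean with probability at least

$$\tfrac18\,(2^{-15}\alpha)^{2p}\ge2^{-3-32pt}\ge2^{-b/8}.$$

Since $\binom Yp\le(eY/p)^p$, on this event

$$Y\ge cp\alpha\log K\ge\frac{c\alpha b\log K}t.\tag{9}$$

**Step 4: Matching the patterns.** Condition on a walk satisfying (9). Each match receives the correct pattern with the same probability $\theta$, where

$$\theta\ge16^{-\lambda}\ge\frac M{32M^*}\ge\frac1{32\log^2K}.$$

The number of matches in $A$ with the correct pattern lies in $[0,Y]$ and has mean $\theta Y$. It is therefore at least $\theta Y/2$ with probability at least $\theta/2\ge2^{-b/8}$.

Altogether, with probability at least $2^{-b/4}$, the random model equals $\widehat G$ on at least $c_0\alpha M/(tK)$ blocks of $A$, for an absolute constant $c_0$.

**Step 5: Fixing the class.** For each $A$, it suffices to treat the smallest admissible $t$. For fixed $N$, the event in Step 4 then depends only on the pair $(\widehat G,A)$. There are at most $10^{N\lambda}$ such pairs.

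Draw $\lceil3N\lambda2^{b/4}\rceil$ independent models. The probability that all of them fail for some pair is at most $10^{N\lambda}e^{-3N\lambda}<1$. Fix a successful sample for each of the $O(J)$ admissible values of $N$, and take their union.

This class is $(M,\lambda)$-rich. Since $N\lambda=O(M^*)$ and $K\le2^{b/4}$, its size is

$$O\big(J\,Kb\log K\cdot2^{b/4}\big)\le2^{b-1}$$

for large $K$. ∎
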